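\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ou}{\overline{u}}
\newcommand{\oq}{\overline{q}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A Short Convergence Proof for Color Bregman Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of the convergence theorem of Moeller, Brinkmann, Burger and Seybold for color Bregman iteration. As in their work, we assume that a stationary pair exists, that the usual coercivity and weak-star compactness conditions hold, and that the weight matrix is symmetric and stochastic with simple eigenvalue $1$. One telescoping inequality shows that the predicted data $Ku^k$ converge in norm, and this is enough to pass to the limit in the definition of a subgradient. The proof never compares consecutive iterates and uses no duality or fixed point theory. It does not need compact forward operators, a one-homogeneous regularization, or a positive semidefinite weight matrix. Two of the four assertions of the theorem require that $-1$ is not an eigenvalue of the weight matrix. This condition is not listed in the original statement, and we show that it is necessary. The argument also extends to primitive stochastic matrices that are not symmetric.
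\end{abstract}

\noindent\textbf{AMS:} 47A52, 65J22, 68U10

\section{Introduction}

Bregman iteration is a standard way of restoring the contrast that variational image reconstruction loses. Instead of penalizing a convex functional $J$, such as the total variation, each step penalizes the Bregman distance to the previous image (cf.\ \cite{OBGXY,BB}). Moeller, Brinkmann, Burger and Seybold \cite{MBBS} extended the method to problems $K_iu_i=f_i$ with $M$ channels. They average the subgradients of the channels with a stochastic matrix $W$, so that edges found in one channel are passed on to the others. In primal-dual form, their \emph{color Bregman iteration} is
\begin{equation}\label{eq:iteration}
q^{k+1}=Wq^k+f-Ku^{k+1},\qquad K_i^*q_i^{k+1}\in\partial J(u_i^{k+1}).
\end{equation}

Their main result \cite[Theorem 5.6]{MBBS}\footnote{Statement numbers in \cite{MBBS,RBB,NOP,FLR} refer to the arXiv versions.} concerns clean data, meaning that \eqref{eq:iteration} has a stationary pair $(\ou,\oq)$, and a symmetric $W$ with simple eigenvalue $1$. Under the conditions recalled in section \ref{sec:setting}, it makes four assertions:
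\begin{itemize}
\item[(a)] a subsequence of $(u^k,q^k)$ converges, weak-star in $u$ and weakly in $q$;
\item[(b)] the limit $(u,q)$ of each such subsequence satisfies $(W-I)q+f-Ku=0$;
\item[(c)] $Q_1q^k\to Q_1\oq$, where $Q_1$ subtracts the mean over the channels;
\item[(d)] if $K_i^*$ is compact, then $K_i^*q_i\in\partial J(u_i)$.
\end{itemize}
We prove (a) and (d) for all such $W$, with no compactness assumption on $K_i^*$. We prove (b) and (c) whenever $-1$ is not an eigenvalue of $W$. This restriction cannot be avoided, since for every $W$ with eigenvalue $-1$ there are data for which (b) and (c) are false (Example \ref{ex:minus}). The proof in \cite{MBBS} uses the stronger property that $W$ is positive semidefinite.

We know of two earlier routes to the theorem, and both pass through $q^{k+1}-q^k\to0$. The proof in \cite{MBBS} obtains this from three propositions, which control the increments, the dual error and a Bregman distance. It then uses compactness of $K_i^*$ to identify the limit. The second route starts from the formal observation in \cite[Section 4.3]{MBBS} that \eqref{eq:iteration} is forward-backward splitting on a dual problem (cf.\ \cite{FS,FLR} for the dual approach to a single channel). One verifies that $K(\partial J)^{-1}K^*$ is maximally monotone and that $I-W$ is cocoercive, and applies the forward-backward convergence theorem (cf.\ \cite[Theorem 26.14]{BC}, \cite[Section 8]{Com}). The usual proof of that theorem combines averaged operators, asymptotic regularity and demiclosedness. A further argument is then needed to recover the primal iterates.

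Our proof omits the increments and the dual problem altogether. We expand one square to show that $Ku^k\to K\ou$ and $Q_1q^k\to Q_1\oq$ in norm. These two limits suffice. The equation in (b) depends only on $Ku$ and $Q_1q$, and the subgradient inequality pairs $q^k$ with $Ku^k$, so weak convergence of $q^k$ is all it needs.

The ingredients are known. Our inequality is the firm nonexpansiveness of a resolvent combined with a spectral gap. Up to the gap term it is the second estimate of \cite[Proposition 5.3]{MBBS}, which serves there to bound $Ku^k$ and is summed only afterwards, in the special case $K\ou=f$. Nedi\'c, Ozdaglar and Parrilo \cite[Lemma 3]{NOP} use the same telescoping for projected consensus in $\R^n$, and weak-strong limits appear for a single channel in \cite[Theorem 4.9]{FLR}. Our contribution is the observation that this one estimate proves the whole theorem. For symmetric $W$ the gain is in the proof, since splitting theory can also reach our conclusions. Because the estimate works channel by channel, it also covers nonsymmetric primitive weights. For clean data and quadratic fidelities, this settles part of a question of Rasch, Brinkmann and Burger \cite[Remark 4]{RBB}.

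Section \ref{sec:nutshell} shows the idea for denoising with equal weights, and section \ref{sec:setting} fixes the setting. Section \ref{sec:convergence} contains the proof, followed by its consequences, the counterexample and the nonsymmetric case. Section \ref{sec:conclusions} lists what remains untreated. We use the following notation:
\begin{itemize}
\item Channels are indexed by $i$ and iterations by $k$, and $Ku=(K_1u_1,\ldots,K_Mu_M)$.
\item Matrices act on the channel index, $(Wq)_i=\sum_jw_{i,j}q_j$, and $\norm{q}^2=\sum_i\norm{q_i}^2$.
\item The errors are $a^k=q^k-\oq$ for $k\ge0$ and $b^k=K(u^k-\ou)$ for $k\geq1$.
\end{itemize}

\section{The Idea in a Nutshell: Denoising with Equal Weights}\label{sec:nutshell}

Let $K_i$ be the identity on $\R^N$ and $w_{i,j}=1/M$. In terms of the errors, one step reads $a_i^{k+1}+b_i^{k+1}=m^k$, where $m^k$ is the mean of $a_1^k,\ldots,a_M^k$. The two vectors on the left have a nonnegative inner product, because $\partial J$ is monotone. Hence
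\[
\norm{a^{k+1}}^2+\norm{b^{k+1}}^2\le M\norm{m^k}^2=\norm{a^k}^2-\sum_i\norm{a_i^k-m^k}^2 .
\]
Each step therefore reduces $\norm{a^k}^2$ by the squared error of the image and by the disagreement between the channels. The total reduction is at most $\norm{a^0}^2$, so both quantities tend to zero. The general proof is the same computation followed by one passage to the limit.

\section{Color Bregman Iterations}\label{sec:setting}

\subsection{Iteration Scheme and Stationary Solutions}

Let $\Y$ be a real Hilbert space and $\U=\V^*$ the dual of a Banach space. Let $K_i:\U\to\Y$ be bounded linear operators, $f\in\Y^M$, and let $J:\U\to\R\cup\{+\infty\}$ be proper and convex. We consider any sequence satisfying \eqref{eq:iteration} for all $k\geq0$, with arbitrary $q^0\in\Y^M$. Equivalently, $u_i^{k+1}$ minimizes
\[
v\mapsto\tfrac12\norm{K_iv-f_i-(Wq^k)_i}^2+J(v),
\]
and $q^{k+1}$ is given by the first equation of \eqref{eq:iteration}. If $WK^*=K^*W$, for instance if all $K_i$ coincide, then $p^k=K^*q^k$ follows the original scheme of \cite{MBBS} with weighted Bregman distances.

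We call $(\ou,\oq)\in\U^M\times\Y^M$ a \emph{stationary pair} if
\begin{equation}\label{eq:stationary}
\oq=W\oq+f-K\ou,\qquad K_i^*\oq_i\in\partial J(\ou_i)\quad\text{for all } i.
\end{equation}
The existence of such a pair is the clean data hypothesis ``$r=0$'' of \cite{MBBS}.

\subsection{Standing Assumptions}

We work in the setting of \cite[Section 4.4]{MBBS}:
\begin{itemize}
\item[(A1)] The range of $K_i^*$ lies in $\V$. Thus $K_i$ is continuous from the weak-star to the weak topology.
\item[(A2)] The sublevel sets of $\norm{K_i\,\cdot}^2+J$ are bounded, and $J$ is weak-star lower semicontinuous on bounded sets.
\item[(A3)] Bounded sequences in $\U$ have weak-star convergent subsequences.
\end{itemize}
Property (A3) holds if $\V$ is separable or reflexive. It is used tacitly in \cite{MBBS}, and Remark \ref{rem:nets} explains what happens without it.

\section{Convergence Analysis}\label{sec:convergence}

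Until section \ref{sec:nonsym} we make the same assumptions on the weights as \cite{MBBS}:
\begin{itemize}
\item $W$ is symmetric and stochastic, i.e.\ $w_{i,j}=w_{j,i}\geq0$ and $\sum_jw_{i,j}=1$.
\item The eigenvalue $1$ of $W$ is simple.
\end{itemize}
Let $Q_1$ be the orthogonal projection onto the complement of the eigenvector $(1,\ldots,1)^T$, and let $\rho$ be the largest modulus of the remaining eigenvalues ($\rho=0$ if $M=1$). The eigenvalues lie in $[-1,1]$, so $\rho\le1$, and $\rho<1$ exactly when $-1$ is not an eigenvalue. Expanding in an orthonormal eigenbasis of $W$ gives
\begin{equation}\label{eq:gap}
\norm{Wa}^2\le\norm{a}^2-(1-\rho^2)\norm{Q_1a}^2\qquad\text{for all }a\in\Y^M.
\end{equation}

\subsection{An Auxiliary Estimate}

\begin{proposition}\label{prop:energy}
Let $(u^k,q^k)$ satisfy \eqref{eq:iteration} and let $(\ou,\oq)$ be a stationary pair. Then for all $k\ge0$
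\begin{equation}\label{eq:energy}
\norm{b^{k+1}}^2+(1-\rho^2)\norm{Q_1a^k}^2\le\norm{a^k}^2-\norm{a^{k+1}}^2 .
\end{equation}
\end{proposition}

\begin{proof}
Subtracting \eqref{eq:stationary} from \eqref{eq:iteration}, and adding the subgradient inequalities at $u_i^{k+1}$ and $\ou_i$, we get
\begin{equation}\label{eq:error}
a^{k+1}+b^{k+1}=Wa^k,\qquad\langle a_i^{k+1},b_i^{k+1}\rangle\ge0\quad\text{for all }i.
\end{equation}
Hence $\norm{a^{k+1}}^2+\norm{b^{k+1}}^2\le\norm{Wa^k}^2$, and \eqref{eq:gap} gives the claim.
\end{proof}

\subsection{Clean Data}

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A3)}, and let $W$ be symmetric and stochastic with simple eigenvalue $1$. Let $(u^k,q^k)$ satisfy \eqref{eq:iteration} and let $(\ou,\oq)$ be a stationary pair.
\begin{itemize}
\item[\textup{(i)}] $Ku^k\to K\ou$ in norm, and $(u^k,q^k)$ has a subsequence converging weak-star in $u$ and weakly in $q$. The limit $(u,q)$ of each such subsequence satisfies $K_i^*q_i\in\partial J(u_i)$ for all $i$.
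\item[\textup{(ii)}] If $-1$ is not an eigenvalue of $W$, then $Q_1q^k\to Q_1\oq$ in norm, and each such limit satisfies $(W-I)q+f-Ku=0$.
\end{itemize}
\end{theorem}

\begin{proof}
Summing \eqref{eq:energy} shows that $q^k$ is bounded, that $Ku^k\to K\ou$, and that $Q_1q^k\to Q_1\oq$ if $\rho<1$.

By the definition of a subgradient,
\begin{equation}\label{eq:subgradient}
J(u_i^k)\le J(v)+\langle q_i^k,K_iu_i^k-K_iv\rangle\qquad\text{for all }v\in\U,\ k\geq 1.
\end{equation}
The choice $v=\ou_i$ bounds $J(u_i^k)$ from above. So $u^k$ is bounded by (A2), and a convergent subsequence of $(u^k,q^k)$ exists by (A3). Let $(u,q)$ be the limit of any such subsequence. By (A1) we have $Ku=K\ou$. Along the subsequence, the inner product in \eqref{eq:subgradient} thus pairs a weakly convergent sequence with a norm convergent one. Lower semicontinuity gives $J(u_i)\le J(v)+\langle q_i,K_iu_i-K_iv\rangle$ for all $v$, that is, $K_i^*q_i\in\partial J(u_i)$.

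Finally, if $\rho<1$, then $Q_1q=Q_1\oq$. Since $W-I=(W-I)Q_1$, we obtain
\[
(W-I)q+f-Ku=(W-I)\oq+f-K\ou=0. \qedhere
\]
\end{proof}

This completes the proof of (a)--(d), and nothing below is needed for it. We next recover the two corollaries that \cite{MBBS} draws from the theorem. Here $r^k=(W-I)q^k+f-Ku^k$ is the residual.

\begin{corollary}\label{cor:whole}
Under the assumptions of Theorem \ref{thm:main}\textup{(ii)}, the whole sequence $q^k$ converges weakly to some $q$, and $\norm{r^k}=o(k^{-1/2})$. If in addition $K\ou=f$, then $Ku^k\to f$ and $q_1=\cdots=q_M$.
\end{corollary}

\begin{proof}
For the first claim we use Opial's argument \cite{Opial}. Let $q$ and $q'$ be weak limits of subsequences of $q^k$. By Theorem \ref{thm:main} each belongs to a stationary pair, so $\norm{q^k-q}$ and $\norm{q^k-q'}$ are nonincreasing by \eqref{eq:energy}. Subtracting their squares shows that $\langle q^k,q-q'\rangle$ converges. Its limit equals both $\langle q,q-q'\rangle$ and $\langle q',q-q'\rangle$, so $q=q'$.

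Next, $r^k=(W-I)Q_1a^k-b^k$ is square summable by \eqref{eq:energy}. For $k\geq1$, \eqref{eq:iteration} gives
\[
r^k=(q^{k+1}-q^k)+K(u^{k+1}-u^k),\qquad r^{k+1}=W(q^{k+1}-q^k).
\]
The two summands of $r^k$ have a nonnegative inner product, so $\norm{r^{k+1}}\le\norm{q^{k+1}-q^k}\le\norm{r^k}$. Therefore $k\norm{r^k}^2\le2\sum_{j\ge k/2}\norm{r^j}^2\to0$.

If $K\ou=f$, then $W\oq=\oq$, and hence $Q_1q=Q_1\oq=0$.
\end{proof}

When all $K_i$ coincide, the last statement says that the $p_i^k=K_i^*q_i^k$ converge weakly to a common subgradient. Faster rates are known for forward-backward splitting \cite{DY}, and we do not pursue them.

The following example shows that part (ii) covers every admissible $W$ for which (b) and (c) are true in general.

\begin{example}\label{ex:minus}
Suppose $Wz=-z$ with $0<\max_i|z_i|\le1$, for instance
\[
W=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad z=\begin{pmatrix}1\\-1\end{pmatrix}.
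\]
Take $\U=\Y=\R$, $K_i=1$, $J=|\cdot|$ and $f=z$. Since $\partial J(0)=[-1,1]$, the pair $(\ou,\oq)=(0,z/2)$ is stationary. Starting from $u^0=q^0=0$, the iteration gives $u^k=0$ and $q^k=0,z,0,z,\ldots$ All hypotheses listed in \cite{MBBS} hold. However, $Q_1(q^k-\oq)=\pm z/2$ does not tend to zero, and the two subsequential limits have residuals $\pm z\ne0$.
\end{example}

The weights $w_{i,j}=\frac13$ and $w_{i,j}=\frac14(1+\delta_{ij})$ used for three channels in the experiments of \cite{MBBS} are not affected. They have $\rho=0$ and $\rho=\frac14$, respectively.

\begin{remark}\label{rem:nets}
Without (A3), Theorem \ref{thm:main} and its proof remain valid with subnets in place of subsequences, by the Banach--Alaoglu theorem. Subsequences need not exist in that case. Take $M=1$, $\U=(\ell^\infty)^*$, $J=\norm{\cdot}$, $Ku=\langle u,(1,1,\ldots)\rangle$ and $f=1$. Then $q^k=1$ and the coordinate functionals $u^k=\delta_k$ satisfy \eqref{eq:iteration}, and $(\delta_1,1)$ is stationary, but no subsequence of $\delta_k$ converges weak-star.
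\end{remark}

\subsection{Nonsymmetric Weights}\label{sec:nonsym}

Symmetry entered the proof only through \eqref{eq:gap}. To remove it we treat $b^k$ as a vanishing perturbation of a linear averaging process, as in \cite[Section 3.5]{NOP}. Related results for nonsymmetric weights in finite dimensions are due to Fullmer and Morse \cite{FM}.

A stochastic matrix is \emph{primitive} if one of its powers has only positive entries. By the Perron--Frobenius theorem \cite[Chapter 8]{HJ}, there is then a probability vector $\pi$ with positive entries such that $\pi^TW=\pi^T$ and $W^n\to(1,\ldots,1)^T\pi^T$. In particular $Q_1W^n\to0$, where $Q_1$ is the same projection as before.

\begin{theorem}
Assume \textup{(A1)--(A3)}, and let $W$ be stochastic and primitive. Let $(u^k,q^k)$ satisfy \eqref{eq:iteration} and let $(\ou,\oq)$ be a stationary pair. Then all conclusions of Theorem \ref{thm:main}\textup{(i)} and \textup{(ii)} hold, and the whole sequence $q^k$ converges weakly.
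\end{theorem}

\begin{proof}
Put $\norm{a}_\pi^2=\sum_i\pi_i\norm{a_i}^2$. Convexity gives $\norm{Wa}_\pi^2\le\sum_{i,j}\pi_iw_{i,j}\norm{a_j}^2=\norm{a}_\pi^2$. Since \eqref{eq:error} holds in each channel,
\[
\norm{a^{k+1}}_\pi^2+\norm{b^{k+1}}_\pi^2\le\norm{a^k}_\pi^2 .
\]
So $a^k$ is bounded and $b^k\to0$. Iterating \eqref{eq:error} gives $a^{k+n}=W^na^k-\sum_{j=1}^nW^{n-j}b^{k+j}$, and hence for each fixed $n$
\[
\limsup_{k\to\infty}\norm{Q_1a^k}\le\norm{Q_1W^n}\,\sup_k\norm{a^k}.
\]
Letting $n\to\infty$ yields $Q_1a^k\to0$. This establishes the three facts in the first sentence of the proof of Theorem \ref{thm:main}. The rest of that proof uses no property of $W$ except $W-I=(W-I)Q_1$, which holds because the rows sum to one. Weak convergence of $q^k$ follows as in Corollary \ref{cor:whole}, using the inner product of $\norm{\cdot}_\pi$.
\end{proof}

\section{Conclusions and Further Extensions}\label{sec:conclusions}

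For clean data and the symmetric weights of \cite{MBBS}, the convergence theorem for color Bregman iteration reduces to the inequality \eqref{eq:energy} and a limit in \eqref{eq:subgradient}. Stationarity of the limits requires exactly one further condition on the weights, namely that $-1$ is not an eigenvalue. Several questions lie outside this argument.
\begin{itemize}
\item We assume that a stationary pair exists and do not study stopping rules for noisy data.
\item If $WK^*\ne K^*W$, averaging the subgradients $p_i^k$ differs from averaging the $q_i^k$. Like the theorem of \cite{MBBS}, our results cover only the latter scheme.
\item The infimal convolution iteration of \cite{MBBS} does not have the form \eqref{eq:iteration}, and we make no claim about its convergence.
\end{itemize}

\end{document}
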